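# Optimal Polynomial-Time Private Synthetic Data Through Gaussian Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurate differentially private synthetic data can be when it must be generated in polynomial time. To every fixed class of queries on $k$ out of $d$ features, and every compact relaxation of the feature domain, we associate a threshold $\alpha^*$. Any max error above $\alpha^*$ is achievable efficiently from $\tilde O(\sqrt d)$ records. If one-way functions exist, no max error below $\alpha^*$ is achievable efficiently from any polynomial number of records. The optimal mechanism measures only pairwise statistics, whatever the value of $k$. For binary 2-way marginals the threshold is approximately $0.0569$, and a Gaussian copula attains it. Relaxing the domain to a box of radius $R$ lowers it to $e^{-(2+o(1))R^2}$. For 3-way and 5-way marginals, the infimum of the threshold over all relaxations is exactly $1/8$ and $2/9$, respectively.

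## 1 Introduction

Consider a private dataset of $n$ records with $d$ categorical features, and the task of publishing synthetic records that agree with it on every $k$-way marginal. With unlimited computation, any constant error is achievable from $\tilde O(\sqrt d)$ records [HR10], and about this many are needed [BUV14]. Polynomial time is a real restriction. Ullman and Vadhan [UV20] showed that if one-way functions exist, efficient generators must incur some unspecified constant error, already for $k=2$. Their theorem does not say whether this constant is large enough to matter, or which efficient generator is best.

Practical methods proceed heuristically. The Relaxed Adaptive Projection (RAP) mechanism of Aydore et al. [ABK+21] enlarges the one-hot encoding of the data to a box. It repeatedly measures badly answered queries, fits relaxed records to the measurements by gradient descent, and finally applies randomized rounding. Its accuracy theorem assumes that the non-convex fitting problem is solved exactly. Its authors also observe that a larger box makes the fitting easier. This suggests three questions. What can relaxation and rounding guarantee with no optimization oracle? How much does a larger domain help? Could an efficient mechanism of another kind do better?

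### 1.1 Our Contributions

We answer these questions for worst-case max error. Fix a query class and an output domain, either ordinary or relaxed. We define a number $\alpha^*$ through a rounding problem on just $k$ features, which involves neither privacy nor computation. We then prove two statements for every constant $\gamma>0$.

- An efficient private mechanism has max error at most $\alpha^*+\gamma$ given $\tilde O(\sqrt d)$ records (Theorem 4.1).
- If one-way functions exist, no efficient private mechanism has max error at most $\alpha^*-\gamma$ given any polynomial number of records (Theorem 5.1).

The mechanism fits a Gaussian to the pairwise marginals by adaptive projection, samples from it, and rounds each feature separately. So in the worst case, an efficient generator gains nothing by measuring higher-order statistics, even when it is evaluated on them.

For marginals of binary features we obtain the following values (Section 6).

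| Queries | Output domain | Threshold $\alpha^*$ |
|---|---|---|
| 2-way | ordinary records | the constant in Theorem 6.1, $\approx0.0569$ |
| 2-way | box of radius $R$ | $e^{-(2+o(1))R^2}$ |
| $k$-way, $k$ odd | any relaxation | at least $\frac12\left(\frac{k-1}{k+1}\right)^2$ |
| $k$-way, $k$ odd | box, $R\to\infty$ | tends to $\frac12\left(\frac{k-1}{k+1}\right)^2$ |

The lower bounds apply to RAP with any polynomial-time optimizer.

Our hardness proof goes through unique games, but their NP-hardness does not suffice. The generator is handed many good solutions as its input, so it has no need to search for one. We need a reduction in which witnesses can be efficiently encoded as labelings and efficiently extracted from labelings. We prove that one exists (Theorem 5.2), using the main gadget from OpenAI's recent proof of the Unique Games Conjecture [OAI26]. One-way functions are therefore our only complexity assumption.

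### 1.2 Additional Related Work

The closest work is [UV20], which builds on [DNR+09] and also treats a notion of relaxed synthetic data. We use its idea of filling a dataset with PCP encodings of signatures. To our knowledge, matching upper and lower bounds on the error were not known for marginals of any order $k\ge2$.

Positive results have weakened the goal. Dwork, Nikolov and Talwar [DNT15] relax the projection mechanism of [NTZ13] to answer 2-way marginals from $\tilde O(\sqrt d)$ records, without producing ordinary synthetic data. Boedihardjo, Strohmer and Vershynin [BSV21] preserve marginals on average. Ghazi et al. [GGK+26] give fixed-parameter algorithms for structured workloads. Private Gaussian copulas have been studied empirically [ADR+19]. Our fitting step combines the iterative framework of [HR10, GRU12] with log-determinant projections [DKJ+07].

The correspondence between Gaussian rounding and hardness comes from constraint satisfaction [KKMO07, Rag08, RS09], as does the use of minimax to choose a rounding [OW08]. Our general theorem is an analogue of Raghavendra's theorem for private synthetic data. The copula rule is the rounding of Raghavendra and Tan [RT12], and related lower bounds for cardinality-constrained problems appear in [AS19]. Clipped Gaussians were analyzed in [CW04, KO09].

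The proof of Theorem 5.2 follows the soundness strategy of [OAI26], which builds on [KMS17, BKS19, KMS23]. That paper states a decision theorem and does not require its decoders to be efficient. We modify its game and make every decoding step algorithmic.

## 2 Preliminaries

### 2.1 Statistical Queries and Synthetic Data

Fix a finite alphabet $\Sigma$, an integer $k\ge2$, and a finite family $\mathcal F$ of functions $f:\Sigma^k\to[0,1]$. A dataset $D$ consists of $n$ records in $\Sigma^d$. We write $h$ for the one-hot encoding and $\Delta(\Omega)$ for the set of distributions on $\Omega$.

**Definition 2.1 (Queries).** For $f\in\mathcal F$ and an ordered tuple $S$ of $k$ distinct features, let $q_{f,S}(D)=\frac1n\sum_{x\in D}f(x_S)$. The *$k$-way marginals* arise when $\mathcal F$ consists of the indicators of the points of $\Sigma^k$.

**Definition 2.2 (Relaxation).** A relaxation consists of a compact subset $Y$ of a Euclidean space, in which the rational points are dense, and a continuous $\hat f:Y^k\to\mathbb R$ for each $f\in\mathcal F$. A synthetic dataset $D'$ is a nonempty list of records in $Y^d$. Its *max error* is
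$$\max_{f,S}\Big|q_{f,S}(D)-\frac1{|D'|}\sum_{y\in D'}\hat f(y_S)\Big|.$$

Ordinary synthetic data is the case $Y=\Sigma$, $\hat f=f$. The *box of radius $R$* is $Y=[-R,R]^\Sigma$ with the product queries of [ABK+21]: the indicator of $(a_1,\dots,a_k)$ extends to $\prod_i y_i(a_i)$. The relaxation does not depend on $d$. Constants may depend on it, on $\mathcal F$, and on the slack $\gamma$.

### 2.2 Differential Privacy

**Definition 2.3.** A mechanism $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(\tilde D)\in E]+\delta$ for all events $E$ and all $D,\tilde D$ that differ in one record.

We account for privacy using zero-concentrated differential privacy (zCDP) [BS16]. Its parameter adds under adaptive composition and is preserved by post-processing. A $\rho_0$-zCDP mechanism is $(\rho_0+2\sqrt{\rho_0\ln(1/\delta)},\delta)$-differentially private.

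We use two standard $\rho_0$-zCDP primitives for averages of $[0,1]$-valued functions, both with noise of scale $O(1/(n\sqrt{\rho_0}))$. The *Gaussian mechanism* adds Gaussian noise to one answer. *Report noisy max* takes conjectured answers, adds independent Gumbel noise to their absolute errors, and returns the index of the largest result.

## 3 Rounding from Pairwise Statistics

Let $\mu\in\Delta(\Sigma^k)$ have marginals $\mu_1,\dots,\mu_k$, and write $f(\mu)=\mathbb E_\mu f$. Take $r$ independent samples of the Gaussian with the mean and covariance of $(h(x_1),\dots,h(x_k))$, where $x\sim\mu$. Let $G_i\in(\mathbb R^\Sigma)^r$ collect their $i$th blocks.

**Definition 3.1 (Rounding Scheme).** A *rule* of order $r$ is a Markov kernel $\psi$ from $\Delta(\Sigma)\times(\mathbb R^\Sigma)^r$ to $Y$. Put
$$\hat f_\psi(\mu)=\mathbb E\,\hat f(y_1,\dots,y_k),$$
where the $y_i\sim\psi(\mu_i,G_i)$ are independent given the Gaussians. A *scheme* $\Psi$ is a finite mixture of rules of any orders, and $\hat f_\Psi=\mathbb E_{\psi\sim\Psi}\hat f_\psi$.

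**Definition 3.2 (Threshold).**
$$\alpha^*=\inf_\Psi\ \sup_{\mu\in\Delta(\Sigma^k)}\ \max_{f\in\mathcal F}\ |f(\mu)-\hat f_\Psi(\mu)|.$$

Call a rule *simple* if it takes values in a finite set of rational points, with probabilities that are continuous, piecewise linear functions with finitely many rational pieces. A simple scheme is a rational mixture of simple rules.

**Lemma 3.3.**

1. The infimum in Definition 3.2 is unchanged when restricted to simple schemes.
2. There is a distribution $\Theta$ on triples $(\mu,f,s)$, with $s\in\{\pm1\}$, such that every rule $\psi$ satisfies
$$\mathbb E_\Theta\big[s\,(f(\mu)-\hat f_\psi(\mu))\big]\ge\alpha^*.$$

*Proof.* Let $\alpha_0\ge\alpha^*$ be the infimum over simple schemes. The space of triples is compact. As $\Psi$ ranges over mixtures of simple rules, the functions $s(f(\mu)-\hat f_\Psi(\mu))$ form a convex set of continuous functions on it. Sion's minimax theorem gives a distribution $\Theta$ under which each of them has expectation at least $\alpha_0$.

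Now let $\psi$ be any rule. Moving its outputs to a fine rational net $Y_0\subseteq Y$ changes $\hat f_\psi$ arbitrarily little. The resulting $\Delta(Y_0)$-valued function can be approximated by simple rules in $L^1$ of the laws of $(\mu_i,G_i)$, $i\le k$, induced by $\Theta$. Since $\hat f$ is bounded, the expectation for $\psi$ is also at least $\alpha_0$. Hence every scheme has error at least $\alpha_0$, and $\alpha^*=\alpha_0$. ∎

## 4 The Gaussian Adaptive Projection Mechanism

Let $\bar h(x)=(1,h(x))\in\{0,1\}^{d'}$, where $d'=1+d|\Sigma|$. The mechanism uses only the queries
$$q_u(x)=\langle u,\bar h(x)\rangle^2\in[0,1],\qquad u=(e_i+e_j)/2,\quad i\le j.$$
It maintains a positive definite estimate $M$ of the second moment matrix of $\bar h(x)$. Each projection has a closed form.

**Algorithm 1: Gaussian Adaptive Projection**

**Input:** A dataset $D$, a simple scheme $\Psi$, a tolerance $\eta\in(0,1)$, a size $n'$, and privacy parameters $\epsilon,\delta$.

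1. Let $\rho_0$ solve $\epsilon=\rho_0+2\sqrt{\rho_0\ln(1/\delta)}$. Set $M=I$ and $T=\lceil36d'\eta^{-2}\ln(e/\eta)\rceil+1$.
2. Repeat at most $T$ times, giving each private step budget $\rho_0/(2T)$:
   - Select $u$ by report noisy max, with conjectured answers $u^\top Mu-\eta\|u\|^2$.
   - Measure $q_u$ with the Gaussian mechanism, obtaining $\tilde a$.
   - Put $a=\max\{\tilde a+\eta\|u\|^2,\eta/2\}$ and $b=u^\top Mu$.
   - If $|a-b|\le2\eta$, exit the loop. Otherwise set $M\leftarrow M+\frac{a-b}{b^2}Muu^\top M$.
3. Let $\mathcal N$ be the law $N(0,M)$ conditioned on its first coordinate being $1$. Let $\hat\mu_i$ be the point of $\Delta(\Sigma)$ nearest to the mean of the block of $\mathcal N$ for feature $i$.
4. Output $n'$ independent records. For each, draw $\psi\sim\Psi$, say of order $r$, and draw $r$ samples from $\mathcal N$. Draw feature $i$ from $\psi(\hat\mu_i,G_i)$, where $G_i$ collects the blocks for feature $i$.

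**Theorem 4.1.** *For every $\gamma>0$ there are $\Psi$, $\eta$, a constant $c$, and $n'=O(\log d)$ with the following property. For all $\epsilon\in(0,1]$ and $\delta\in(0,1/2)$, Algorithm 1 is $(\epsilon,\delta)$-differentially private and runs in polynomial time. If*
$$n\ge c\,\frac{\sqrt{d\log(1/\delta)}\,\log d}{\epsilon},$$
*its max error is at most $\alpha^*+\gamma$ with probability at least $0.9$.*

The proof is in Appendix A.

## 5 Optimality Among Efficient Mechanisms

One-way functions are taken to be secure against polynomial-size circuits.

**Theorem 5.1.** *Assume that one-way functions exist, and fix $\gamma>0$. Let $\mathcal A$ be a $\mathrm{poly}(d)$-time mechanism that takes $n=n(d)\le\mathrm{poly}(d)$ records and outputs a synthetic dataset over $Y^d$. Suppose it is $(\epsilon,\delta)$-differentially private with $\epsilon=O(\log d)$ and $\delta\le1/(8n)$. Then for every sufficiently large $d$, there is a dataset on which its max error exceeds $\alpha^*-\gamma$ with probability greater than $1/2$.*

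The proof is in Appendix B. Each record of the hard dataset encodes a signature, and the distribution $\Theta$ of Lemma 3.3 defines a random query. A synthetic record that does better on this query than every rounding rule must itself reveal a signature. That signature is either a forgery or a violation of privacy.

The encoding uses *unique games*. Such a game is an explicitly listed distribution on triples $(u,v,\sigma)$, where $u$ is a left vertex, $v$ is a right vertex, and $\sigma$ is a permutation of $[L]$. The *value* of a labeling $A$ is $\Pr[A(v)=\sigma(A(u))]$.

**Theorem 5.2 (Unique Games with Extraction).** *For all $\zeta,\theta>0$ there are an integer $L$ and three polynomial-time algorithms:*

1. *The first maps a Boolean circuit $\mathsf C$ to a unique game with $L$ labels.*
2. *The second maps $\mathsf C$ and a satisfying input to a labeling of value at least $1-\zeta$.*
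3. *The third is randomized. Given $\mathsf C$ and a labeling of value at least $\theta$, it finds a satisfying input with probability at least $1/2$.*

The proof is in Appendix C.

## 6 Evaluating the Threshold

In this section $\Sigma=\{0,1\}$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density. Let
$$\Gamma_\rho(p_1,p_2)=\Pr[g_1\le\Phi^{-1}(p_1),\ g_2\le\Phi^{-1}(p_2)],$$
where $g_1,g_2$ are standard normals with correlation $\rho$.

### 6.1 Two-Way Marginals

The *Gaussian copula* rule draws standard normals whose correlations are the Pearson correlations of the features. It thresholds each one so that the feature has the correct mean.

**Theorem 6.1.** *For 2-way marginals and ordinary synthetic data,*
$$\alpha^*=\max_{0<p<1/2}\Gamma_{-p/(1-p)}(p,p),$$
*and the Gaussian copula rule attains this error.*

The proof is in Appendix D. Numerically, the maximum is about $0.0569$, at $p\approx0.425$. The hardest case is thus a pair of mutually exclusive features, each present in about $42.5\%$ of the records. Relaxing each feature to the probability simplex, as RAP does with SparseMax, gives the same threshold, since randomized rounding preserves product queries in expectation.

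**Theorem 6.2.** *For 2-way marginals and the box of radius $R$, we have $\alpha^*=e^{-(2+o(1))R^2}$ as $R\to\infty$.*

*Proof.* For the upper bound take $r=1$ and clip each coordinate of $G_i$ to $[-R,R]$. Without clipping, all product queries would be exact in expectation. Each coordinate has mean in $[0,1]$ and variance at most $1/4$, so it is clipped with probability at most $2e^{-2(R-1)^2}$. Hölder's inequality gives the bound.

For the lower bound, let a scheme have error $\alpha$. Apply it to two unbiased features with correlation $\rho$. For each rule, the conditional mean of $y(1)-y(0)$ is a function of a standard Gaussian vector, bounded in absolute value by $2R$. Let $W_j$ be its Hermite weight at degree $j$, averaged over the scheme, and let $S(\rho)=\sum_jW_j\rho^j$. A signed sum of the four queries gives $|S(\rho)-\rho|\le4\alpha$. Therefore
$$\tfrac34\sum_{j\ne1}W_j\le S(1)-S(\tfrac12)+S(-\tfrac12)\le12\alpha,\qquad W_1\ge1-20\alpha.$$
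If the linear part of such a function has variance $w$, its squared distance from that linear part is at least $\mathbb E(\sqrt w|g|-2R)_+^2$, where $g$ is standard normal. This expression is convex and increasing in $w$. Hence $16\alpha\ge\mathbb E(\sqrt{1-20\alpha}\,|g|-2R)_+^2$. By the upper bound we may assume $\alpha=o(1)$, and then the right side is $e^{-(2+o(1))R^2}$. ∎

### 6.2 Higher-Order Marginals

**Theorem 6.3.** *Let $k\ge3$ and*
$$\beta_k=\frac12\Big(1-\frac{k}{\lfloor(k+1)^2/4\rfloor}\Big).$$
*For $k$-way marginals, every relaxation has $\alpha^*\ge\beta_k$. For odd $k$, the threshold of the box tends to $\beta_k=\frac12\left(\frac{k-1}{k+1}\right)^2$ as $R\to\infty$.*

*Proof.* Let $m=\lceil k/2\rceil$. Define two exchangeable distributions through the number $Z$ of zeros.

- Under $\mu$, $Z=m$ with probability $\frac{k}{m(k+1-m)}$, and otherwise $Z=0$.
- Under $\mu'$, $Z=k$ with probability $\frac{m-1}{(k-1)(k+1-m)}$, and otherwise $Z=1$.

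Both have $\mathbb EZ=\frac k{k+1-m}$ and $\mathbb EZ(Z-1)=\frac{k(m-1)}{k+1-m}$. So they have the same pairwise marginals, and every scheme treats them identically. Their probabilities of the all-ones point differ by $2\beta_k$, which proves the lower bound.

Now let $k$ be odd. Fix a marginal query, let $\xi_i$ indicate that feature $i$ has the specified value, and put $Z=k-\sum_i\xi_i$. The Chebyshev polynomial
$$\beta_k\Big(2\Big(\frac{k+1-2Z}{k-1}\Big)^2-1\Big)=c_0+c_1\sum_i\xi_i+c_2\sum_{i<j}\xi_i\xi_j$$
is within $\beta_k$ of $\mathbf 1[Z=0]$ for all $Z\in\{0,\dots,k\}$. Set $c_j=0$ for $3\le j\le k$, and solve the Vandermonde system $\sum_{t=0}^kw_tt^j=c_j$ for $0\le j\le k$.

The scheme picks $t\in\{0,\dots,k\}$ uniformly and outputs
$$y_i(a)=((k+1)w_t)^{1/k}\,(1+tG_i(a)).$$
The root is real because $k$ is odd. In the expected product query, all Gaussian moments of order three or more have coefficient zero. What remains is the expectation of the polynomial above under the true distribution. Clipping to the box changes this by $o(1)$ as $R\to\infty$, uniformly over distributions. ∎

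## 7 Conclusion

Assuming one-way functions, adaptive projection on pairwise statistics followed by Gaussian rounding has the best worst-case max error of any efficient private generator. Enlarging the domain removes the computational barrier for pairs, but leaves a constant barrier for triples. These are worst-case statements, and they do not preclude better accuracy on natural data. We have not bounded the dependence of the constants on $\gamma$. A closed form for the threshold of ordinary synthetic data on $k$-way marginals, $k\ge3$, remains open.

## References

[ABK+21] S. Aydore, W. Brown, M. Kearns, K. Kenthapadi, L. Melis, A. Roth, A. Siva. Differentially private query release through adaptive projection. ICML 2021.

[ADR+19] H. Asghar, M. Ding, T. Rakotoarivelo, S. Mrabet, M. Kaafar. Differentially private release of high-dimensional datasets using the Gaussian copula. arXiv:1902.01499.

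[AS19] P. Austrin, A. Stanković. Global cardinality constraints make approximating some Max-2-CSPs harder. APPROX 2019.

[BKS19] B. Barak, P. Kothari, D. Steurer. Small-set expansion in shortcode graph and the 2-to-2 conjecture. ITCS 2019.

[Bor85] C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. Z. Wahrsch. Verw. Gebiete, 1985.

[BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.

[BSV21] M. Boedihardjo, T. Strohmer, R. Vershynin. Covariance's loss is privacy's gain. arXiv:2107.05824.

[BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.

[CW04] M. Charikar, A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. FOCS 2004.

[DKJ+07] J. Davis, B. Kulis, P. Jain, S. Sra, I. Dhillon. Information-theoretic metric learning. ICML 2007.

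[DNR+09] C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. STOC 2009.

[DNT15] C. Dwork, A. Nikolov, K. Talwar. Efficient algorithms for privately releasing marginals via convex relaxations. Discrete Comput. Geom., 2015.

[DS14] I. Dinur, D. Steurer. Analytical approach to parallel repetition. STOC 2014.

[EKL22] D. Ellis, G. Kindler, N. Lifshitz. An analogue of Bonami's lemma for functions on spaces of linear maps, and 2-2 games. arXiv:2209.04243.

[GGK+26] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi. Fixed-parameter tractability of private synthetic data generation. arXiv:2606.11283.

[GRU12] A. Gupta, A. Roth, J. Ullman. Iterative constructions and private data release. TCC 2012.

[Hås01] J. Håstad. Some optimal inapproximability results. J. ACM, 2001.

[HR10] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.

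[IM12] M. Isaksson, E. Mossel. Maximally stable Gaussian partitions with discrete applications. Israel J. Math., 2012.

[KKMO07] S. Khot, G. Kindler, E. Mossel, R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? SIAM J. Comput., 2007.

[KMS17] S. Khot, D. Minzer, M. Safra. On independent sets, 2-to-2 games, and Grassmann graphs. STOC 2017.

[KMS23] S. Khot, D. Minzer, M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. Ann. of Math., 2023.

[KO09] S. Khot, R. O'Donnell. SDP gaps and UGC-hardness for Max-Cut-Gain. Theory of Computing, 2009.

[MOO10] E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences. Ann. of Math., 2010.

[NTZ13] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC 2013.

[OAI26] OpenAI. The Unique Games Theorem. Preprint, September 2026, github.com/openai/math.

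[OW08] R. O'Donnell, Y. Wu. An optimal SDP algorithm for Max-Cut, and equally optimal long code tests. STOC 2008.

[Rag08] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? STOC 2008.

[Rom90] J. Rompel. One-way functions are necessary and sufficient for secure signatures. STOC 1990.

[RS09] P. Raghavendra, D. Steurer. How to round any CSP. FOCS 2009.

[RT12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.

[UV20] J. Ullman, S. Vadhan. PCPs and the hardness of generating synthetic data. J. Cryptology, 2020. Preliminary version in TCC 2011.

## A Proof of Theorem 4.1

Privacy follows by composing at most $2T$ private steps.

**The projection.** Let $M^*=\frac1n\sum_{x\in D}\bar h(x)\bar h(x)^\top+\eta I$. There are $O(d^3)$ noise variables, each of scale $O(\sqrt{d/\rho_0}/n)$. For $n$ as stated, all of them have magnitude at most $\eta^2/12$ with probability $0.95$. Condition on this event.

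Let $\omega(x)=x-1-\ln x$, and use the potential
$$\operatorname{tr}(M^*M^{-1})-\ln\det(M^*M^{-1})-d'.$$
This is the sum of $\omega$ over the eigenvalues of $M^*M^{-1}$, so it is nonnegative. Initially it is at most $d'\ln(e/\eta)$, because $M^*\succeq\eta I$ and $\operatorname{tr}M^*\le(1+\eta)d'$.

Consider an update, and let $a^*=u^\top M^*u\in[\eta/2,2]$. Then $|a-a^*|\le\eta^2/12$ and $|b-a^*|\ge\eta$. The update keeps $M$ positive definite, adds $(1/a-1/b)uu^\top$ to $M^{-1}$, and multiplies $\det M$ by $a/b$. So the potential changes by
$$\omega(a^*/a)-\omega(a^*/b)\le\frac{(a^*-a)^2}{aa^*}-\frac{(a^*-b)^2}{2\max(a^*,b)^2}\le\frac{\eta^2}{36}-\frac{\eta^2}{18}.$$
The loop therefore exits within $T$ rounds. The potential also keeps the eigenvalues of $M$ within $2^{\pm O(d)}$, so polynomially many bits of precision suffice.

At exit, the selection step guarantees $|u^\top(M-M^*)u|\le3\eta$ for every query vector $u$. Thus $M$ and $M^*$ agree entrywise to within $9\eta$. It follows that the mean and covariance of $\mathcal N$, and the vectors $\hat\mu_i$, are entrywise within $O(\eta)$ of their values on $D$.

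**The rounding.** By Lemma 3.3, choose a simple scheme with error at most $\alpha^*+\gamma/3$. For an output record $y$, the quantity $\mathbb E\hat f(y_S)$ is a continuous function of $(\hat\mu_i)_{i\in S}$ and of the mean and covariance of the $k$ blocks in $S$. This function does not depend on $d$, and it is uniformly continuous on compact sets. So for a small constant $\eta$, its value is within $\gamma/3$ of $\hat f_\Psi(\mu)$, where $\mu$ is the law of $x_S$ in $D$.

There are $O(d^k)$ queries. By Hoeffding's inequality, $n'=O(\log d)$ records add at most $\gamma/3$ to every error with probability $0.95$. ∎

## B Proof of Theorem 5.1

A function $P:[m]^L\to\mathbb R^p$ is a multilinear polynomial in the one-hot encodings of its $L$ arguments. Under the uniform measure, its $j$th influence is $\mathbb E\|P-\mathbb E_{z_j}P\|^2$. Its *degree-$J$ influences* are those of its part of degree at most $J$ in the orthogonal decomposition. They are convex in $P$ and sum to at most $J\|P\|_2^2$.

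**Lemma B.1 (Invariance principle [MOO10], [IM12, Section 3]).** *Fix $m,k,p,J$, constants $\beta,\gamma>0$, and a Lipschitz function $\Xi:(\mathbb R^p)^k\to\mathbb R$. There is $\kappa>0$ such that the following holds for every $L$. Let the columns $(z^1_j,\dots,z^k_j)\in[m]^k$, $j\in[L]$, be i.i.d., with uniform marginals and all atoms at least $\beta$. Let $P_1,\dots,P_k$ have degree at most $J$, norm at most $1$, and influences at most $\kappa$. Replace the one-hot encoded columns by independent Gaussians with the same mean and covariance. Then $\mathbb E\,\Xi(P_1(z^1),\dots,P_k(z^k))$ changes by at most $\gamma$.*

We prove the theorem with $7\gamma$ in place of $\gamma$. Let $B\ge1$ bound every $|\hat f|$. Choose a finite rational net $Y_0\subseteq Y$ such that moving the arguments to their nearest net points changes each $\hat f$ by at most $\gamma$. Choose $m,\eta$ with
$$k(|\Sigma|/m+2\eta)\le\gamma,\qquad 2Bk^2/m\le\gamma.$$
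Take a game from Theorem 5.2 with $\zeta=\gamma/k$. The parameter $\theta$ is fixed below, independently of $L$.

### B.1 Records and Queries

The features are the tuples $(b,v,\tau,z)$, where $b\in[m]$, $v$ is a right vertex, $\tau:[m]\to\Sigma$, and $z\in[m]^L$. A labeling $A$ is encoded by the record
$$x^A(b,v,\tau,z)=\tau(z_{A(v)}).$$

For $\pi\in\Delta(\Sigma)$, define a channel $N_\pi$ from $\Sigma$ to $[m]$ as follows. Partition $[0,1)$ into consecutive intervals of lengths $\pi(a)$, and also into $m$ equal cells. On input $a$, take the cell of a uniform point in the interval of $a$. Then, with probability $\eta$, replace it by a uniform cell. Inputs with $\pi(a)=0$ go to a uniform cell.

Let $\tau_\pi$ send each cell to the symbol whose interval contains the cell's left endpoint. If $a\sim\pi$, the output of the channel is uniform, and $\tau_\pi$ recovers $a$ from it except with probability $|\Sigma|/m+\eta$.

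The following random signed query is used only in the analysis.

1. Draw $(\mu,f,s)\sim\Theta$. Draw a left vertex $u$, and $k$ independent pairs $(v_i,\sigma_i)$ from the game conditioned on $u$.
2. For each $j\in[L]$, draw $x^j\sim\mu$ and then, independently for each $i$, draw $z^i_j\sim N_{\mu_i}(x^j_i)$.
3. Obtain $\tilde z^i$ from $z^i$ by resampling each entry uniformly with probability $\eta$.
4. Let the $i$th feature of $S$ be $(b_i,v_i,\tau_{\mu_i},\tilde z^i\circ\sigma_i^{-1})$, for independent uniform $b_i$.

The *score* of a record $x$ is $\mathbb E[s f(x_S)]$, and the score of a synthetic record $y$ is $\mathbb E[s\hat f(y_S)]$. Put $s^*=\mathbb E_\Theta[sf(\mu)]$.

Suppose $A$ has value at least $1-\zeta$. Then $x^A_S=x^{A(u)}$ except with probability $k\zeta+k(|\Sigma|/m+2\eta)\le2\gamma$. So $x^A$ has score at least $s^*-2\gamma$.

Now let $D$ consist of such records, and let $D'$ have max error at most $\alpha^*-7\gamma$. The tuple $S$ repeats a feature with probability at most $k^2/m$, which costs at most $\gamma$ in the average score. Moving to $Y_0$ costs another $\gamma$. Thus some record of $D'$, after moving to $Y_0$, has
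$$\text{score}\ \ge\ s^*-\alpha^*+3\gamma.\tag{1}$$

### B.2 Decoding a Record

**Lemma B.2.** *There is $\theta>0$, independent of the game and of $L$, such that a labeling of value at least $\theta$ can be computed in polynomial time from any record $y$ over $Y_0$ that satisfies (1).*

*Proof.* Let $g_{v,\tau}(z)\in\Delta(Y_0)$ be the law of $y(b,v,\tau,z)$ for uniform $b$. Put
$$g_{u,\tau}(z)=\mathbb E_{v,\sigma\mid u}\,g_{v,\tau}(z\circ\sigma^{-1}).$$
Extend $\hat f$ multilinearly to $\Delta(Y_0)^k$, and let $T_\eta$ be the resampling operator of step 3. The score of $y$ is $\mathbb E_uW_u$, where
$$W_u=\mathbb E\Big[s\,\hat f\big(T_\eta g_{u,\tau_{\mu_1}}(z^1),\dots,T_\eta g_{u,\tau_{\mu_k}}(z^k)\big)\Big].$$

Let $\Pi$ be the Euclidean projection onto $\Delta(Y_0)$. The function $\Xi=\hat f(\Pi\cdot,\dots,\Pi\cdot)$ is Lipschitz. Let $P_{u,\tau}$ be the part of $T_\eta g_{u,\tau}$ of degree at most $J$. The discarded part has norm at most $(1-\eta)^J$. Choose $J$ so that replacing $T_\eta g_{u,\tau}$ by $\Pi P_{u,\tau}$ changes $W_u$ by at most $\gamma$. Given $\mu$, the columns have atoms at least $(\eta/m)^k$. So Lemma B.1 provides one $\kappa$ that works for all $\mu$ and $f$.

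Suppose that all degree-$J$ influences of all the functions $g_{u,\tau}$ are at most $\kappa$. Then we may pass to Gaussians at a further cost of $\gamma$. Viewing the channel as a matrix, write
$$h(z^i_j)=N_{\mu_i}h(x^j_i)+\xi^i_j.$$
The terms $\xi^i_j$ are centered, and they are uncorrelated with each other and with $h(x^j)$. The covariance of $\xi^i_j$ depends only on $\mu_i$. Hence the matching Gaussians can be generated as $N_{\mu_i}G_i+\tilde\xi^i$, with $G_i$ as in Section 3 for $r=L$. Here the $\tilde\xi^i$ are independent Gaussians whose laws depend only on $\mu_i$. Consequently
$$\psi(\pi,G)=\mathbb E_{\tilde\xi}\ \Pi P_{u,\tau_\pi}(N_\pi G+\tilde\xi)$$
is a rule, and Lemma 3.3 gives
$$W_u\le\mathbb E_\Theta[s\hat f_\psi(\mu)]+2\gamma\le s^*-\alpha^*+2\gamma.$$

We always have $W_u\le B$, and $s^*-\alpha^*\ge-B$ by Lemma 3.3. So (1) implies that, with probability at least $\gamma/(2B)$ over $u$, some $g_{u,\tau}$ has a coordinate with degree-$J$ influence above $\kappa$. Let $A(u)$ be such a coordinate, and label the other left vertices arbitrarily.

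For each right vertex $v$, list the coordinates whose degree-$J$ influence on some $g_{v,\tau}$ is at least $\kappa/2$. Each list has length at most $L_0=2J|\Sigma|^m/\kappa$. For $u$ as above, convexity shows that $\sigma(A(u))$ is on the list of $v$ with probability at least $\kappa/2$. So for some $i\le L_0$, labeling each $v$ by the $i$th entry of its list, when there is one, gives value at least
$$\theta=\frac{\gamma\kappa}{4BL_0}.$$
All the tables have constant size, so this takes polynomial time. ∎

### B.3 From Accuracy to Forgery

This step follows [UV20]. One-way functions give signatures that are unforgeable under chosen-message attack [Rom90]. For a verification key with security parameter $\lambda$, let $\mathsf C$ accept $(j,\varsigma)$ when the $\lambda$-bit integer $j$ lies in $[n]$ and $\varsigma$ is a valid signature of $j$.

The construction above has at most $\lambda^c$ features, for a constant $c$ independent of $n$. Take $\lambda=\lfloor d^{1/c}\rfloor$ and pad with constant features. The $j$th record of $D$ encodes the labeling obtained from a signed copy of $j$.

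Suppose the theorem fails for infinitely many $d$. For these $d$, the output $\mathcal A(D)$ has max error at most $\alpha^*-7\gamma$ with probability at least $1/2$. Move each output record to $Y_0$, apply Lemma B.2 and then the extractor, and return the first accepted pair. This succeeds with probability at least $1/4$. So for a uniform $i\in[n]$, it returns a signature of $i$ with probability at least $1/(4n)$.

Now replace the $i$th record by a fixed record. By differential privacy, the procedure still returns a signature of $i$ with probability at least
$$e^{-\epsilon}\Big(\frac1{4n}-\delta\Big)\ge\frac{e^{-\epsilon}}{8n}\ge\frac1{\mathrm{poly}(\lambda)}.$$
The modified dataset can be built without requesting a signature of $i$. This is an efficient forgery, a contradiction. ∎

## C Proof of Theorem 5.2

### C.1 Tools

All vector spaces in this appendix are finite and over $\mathbb F_2$. We quote the first two lemmas.

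**Lemma C.1 (Latent alphabet gadget [OAI26, Section 3]).** *For every $p>0$ there is $r_*$ such that, for every space $K$ of sufficiently large dimension, there are a space $V\supseteq K$, a map $C:V\to K$, and a rational distribution $\nu$ on $V$ satisfying:*

1. *$C(x+c)=C(x)+c$ for all $x\in V$ and $c\in K$.*
2. *$\Pr[C(x+a)\ne C(x)]\le p$ for uniform $x$ and independent $a\sim\nu$.*
3. *If a subspace $W\le V^*$ has $\dim(W|_K)\ge r_*$, then all of $W$ vanishes at $a\sim\nu$ with probability at most $7/8$.*

An *$r$-slice* of $\mathrm{Hom}(E,K)$ is a coset of a subspace $\{P:P|_Z=0,\ \operatorname{im}P\subseteq K'\}$, where $\dim Z\le r$ and $\operatorname{codim}K'\le r$.

**Lemma C.2 (Shortcode expansion [KMS23], [EKL22, Theorem 1.6]).** *For every $\eta'>0$ there are $r$ and $a_0>0$ such that the following holds whenever $\dim E,\dim K\ge r$. Let $S\subseteq\mathrm{Hom}(E,K)$ be nonempty, with density at most $a_0$ on every $r$-slice. Then $\Pr[P+c\,l\in S]\le\eta'$ for independent uniform $P\in S$, $c\in K$, $l\in E^*$.*

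In a *projection game*, Alice and Bob receive questions $(e,v)$ from an explicitly listed distribution. Their answer sets have constant size. They win if a map determined by $(e,v)$ sends Alice's answer to Bob's. The next lemma is an algorithmic form of the argument of Dinur and Steurer [DS14].

**Lemma C.3.** *For all $\kappa,\zeta'>0$ there is $t_0$ such that the following holds for each fixed $t\ge t_0$. From strategies that win the $t$-fold repetition of a projection game with probability at least $\kappa$, one can compute, in randomized polynomial time, strategies for the original game with expected value at least $1-\zeta'$.*

*Proof.* We may take Alice's strategy $f$ to be deterministic. Draw Bob's questions and two conditionally independent question tuples for Alice. Let $c(f)$ be the probability that her two answers have the same projection. By Cauchy–Schwarz, $c(f)\ge\kappa^2$.

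Let $f_e$ be the strategy on one fewer coordinate obtained by fixing the first question to $e$ and dropping the first answer. Fix a small $\eta$. While some $e$ has $c(f_e)>c(f)/(1-\eta)$, replace $f$ by $f_e$. This happens at most $\eta^{-1}\ln\kappa^{-2}$ times, and we take $t_0$ larger than that. Afterwards $c(f_e)\le c':=c(f)/(1-\eta)$ for all $e$.

Let $\omega$ range over pairs consisting of questions and answers for Bob outside the first coordinate. Integrals over $\omega$ average over the questions and sum over the answers. Given the questions in $\omega$ and first question $e$, let $h_\omega(e,a)$ be the probability that $f$ has first answer $a$ and that its other answers project to those in $\omega$. Put $H_\omega(e)=\sum_ah_\omega(e,a)$. Then $\int H_\omega(e)^2=c(f_e)\le c'$.

Draw $v$ and conditionally independent $e,e'$, and abbreviate $H=H_\omega(e)$ and $H'=H_\omega(e')$. Let $q_\omega$ be the probability that independent answers drawn in proportion to $h_\omega(e,\cdot)$ and $h_\omega(e',\cdot)$ have the same projection to $v$. Then
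$$s=\frac1{c'}\int HH'q_\omega$$
lies in $[0,1]$ and has mean $1-\eta$. Moreover $\int(H-H')^2\le2c'(1-s)$. By Cauchy–Schwarz, $\int|H^2-H'^2|\le c'\Delta$, where $\Delta=\sqrt{8(1-s)}$.

Sample a shared sequence of pairs $(\omega,\vartheta)$, with $\omega$ from the normalized measure and $\vartheta$ uniform in $[0,1]$. On question $e$, take the first pair with $\vartheta<H_\omega(e)^2$ and answer in proportion to $h_\omega(e,\cdot)$. The expected wait is constant, since $c(f_e)$ is a collision probability on a set of constant size. The answers to $e$ and $e'$ have the same projection with probability at least
$$\frac{\int\min(H^2,H'^2)\,q_\omega}{\int\max(H^2,H'^2)}\ge s-2\Delta.$$
The mean of this bound is at least $1-\eta-2\sqrt{8\eta}$. For each fixed shared sequence, Bob's best response wins with at least the collision probability. Taking $\eta$ small finishes the proof. ∎

**Lemma C.4.** *For every $\xi>0$, a circuit can be mapped in polynomial time to a weighted system of parity equations, each on three distinct variables, with two properties. A satisfying input efficiently yields an assignment of value at least $1-\xi$. An assignment of value at least $3/4$ efficiently yields a satisfying input with constant probability.*

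*Proof.* We use the PCP theorem under Levin reductions, as in [UV20]. It gives a 3CNF formula and an efficient encoding of satisfying inputs as satisfying assignments. It also gives an efficient decoder for assignments that violate at most some fixed fraction of the clauses.

Apply Håstad's three-bit test with noise $\xi/2$ to the $t$-fold repetition of the clause–variable game. Long codes of a satisfying assignment pass with probability $1-\xi/2$. Equations that repeat a variable have arbitrarily small weight and are discarded.

By [Hås01, Lemma 5.2 and its proof], if tables pass with probability at least $0.7$, then the following strategies win the repeated game with probability $\Omega(\xi)$, independently of $t$. Each prover samples a set from the squared Fourier coefficients of its own table and answers with a random element of it. The tables have constant size, so these strategies are computable in polynomial time. For large $t$, Lemma C.3 and the PCP decoder give a satisfying input. ∎

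### C.2 The Game

Choose the parameters in the following order.

1. Take $N$ with $(7/8)^{2N}\le\theta^2/8$. Put $p=\zeta/(2N)$, and take $r_*$ from Lemma C.1.
2. Put $\eta=2^{-r_*}\theta^2/40$, and take $r,a_0$ from Lemma C.2 with $\eta'=\eta^2$.
3. Take $K,V,C,\nu$ from Lemma C.1 with $\dim K\ge r$ and $2^r/|K|\le a_0\eta/2$.
4. Let $t$ be a sufficiently large cube, and put $\beta=t^{-2/3}$.
5. Apply Lemma C.4 with $\xi=\zeta/(2t)$.

Draw a tuple $U$ of $t$ independent equations. Form $O$ by replacing each equation, independently with probability $\beta$, by a uniformly chosen one of its variables. Let $X_U$ be the product of the solution planes of the equations in $U$. Define $X_O$ in the same way, with a factor $\mathbb F_2$ for each single variable. Let $\pi:X_U\to X_O$ be the restriction map. We write $\mathrm{Aff}(X,V)$ for the space of affine maps, and identify elements of $V$ with constant maps.

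A labeling consists of left tables $F_U:\mathrm{Aff}(X_U,V)\to K$ and right tables $H_O:\mathrm{Aff}(X_O,V)\to K$. The tables are *folded*: adding $c\in K$ to the argument adds $c$ to the value. Formally, there is one vertex for each coset of $K$ in each domain, and its label is the value of the table at a fixed representative.

To draw a constraint, draw $U$, $O$, and a uniform $Q\in\mathrm{Aff}(X_O,V)$. Draw independent $a_1,\dots,a_N\sim\nu$ and uniform $l_1,\dots,l_N\in\mathrm{Aff}(X_U,\mathbb F_2)$. The constraint is
$$F_U\Big(Q\circ\pi+\sum_{i=1}^Na_il_i\Big)=H_O(Q).$$
This is a translation constraint between two labels. The game has polynomial size.

**Encoding.** Let $x$ be an assignment of value at least $1-\xi$. Put $F_U(P)=C(P(x_U))$ and $H_O(Q)=C(Q(x_O))$ whenever $x$ satisfies the equations involved, and label the other vertices arbitrarily. These tables are folded. The point $Q(x_O)$ is uniform in $V$, so each of the $N$ steps changes the value of $C$ with probability at most $p$. The labeling therefore has value at least $1-t\xi-Np=1-\zeta$.

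### C.3 Extraction

Fix a labeling of value at least $\theta$.

**Step 1: Passing to uniform rank-one noise.** Given $U$, the map $P=Q\circ\pi$ has a uniform constant term and independent linear parts on the $t$ factors. Each linear part ranges over $|V|^2$ values and is drawn uniformly with probability $1-\beta$. So the law of $P$ has full support, and its $\chi^2$-divergence from uniform is at most
$$(1+\beta^2|V|^2)^t-1\longrightarrow0\qquad(t\to\infty).\tag{2}$$

For $y\in K$, let $\varphi_y(P)=\Pr[H_O(Q)=y\mid U,P]$, suppressing $U$ in the notation. Let $T$ be the averaging operator that adds $a\,l$, with $a\sim\nu$ and $l$ uniform. Define $T_K$ in the same way with $a$ uniform in $K$. Inner products use the uniform measure. By (2),
$$\mathbb E_U\sum_y\langle T^N\varphi_y,\mathbf 1_{F_U=y}\rangle\ge\theta/2.$$
Cauchy–Schwarz then gives $\mathbb E_U\sum_y\|T^N\varphi_y\|^2\ge\theta^2/4$.

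A character of $\mathrm{Aff}(X_U,V)\cong V^{1+2t}$ is given by a tuple of functionals on $V$. Let $W$ be their span. The eigenvalue of the character under $T$ is the probability that $W$ vanishes at $a\sim\nu$. Its eigenvalue under $T_K$ is $2^{-\dim(W|_K)}$.

Since $\sum_y\|\varphi_y\|^2\le1$, the characters with $\dim(W|_K)\ge r_*$ contribute at most $\theta^2/8$ to $\mathbb E_U\sum_y\|T^N\varphi_y\|^2$. The others therefore carry Fourier mass at least $\theta^2/8$, and
$$\mathbb E_U\sum_y\langle\varphi_y,T_K\varphi_y\rangle\ge2^{-r_*}\theta^2/8=5\eta.\tag{3}$$

**Step 2: Many fibers have a large Fourier coefficient.** A *fiber* is a coset of $\mathrm{Aff}(X_U,K')$ in $\mathrm{Aff}(X_U,V)$, where $K'\le K$ has codimension at most $r$. Identify each coset of $\mathrm{Aff}(X_U,K)$ with $\mathrm{Hom}(\mathbb F_2^{1+2t},K)$. Call a fiber *good* if it contains an $r$-slice, with the same $K'$, on which some $\varphi_y$ has mean at least $a_0\eta$. Let $\mathcal B$ be the union of the good fibers.

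Put $S_y=\{P\notin\mathcal B:\varphi_y(P)\ge\eta\}$. This set has density at most $a_0$ on every $r$-slice, since otherwise that slice would lie in $\mathcal B$ and miss $S_y$. The measures of the sets $S_y$ sum to at most $1/\eta$. Applying Lemma C.2 in each coset gives
$$\sum_y\langle\mathbf 1_{S_y},T_K\mathbf 1_{S_y}\rangle\le\eta.$$
In (3), pairs with an endpoint in $\mathcal B$ contribute at most $2\Pr[P\in\mathcal B]$. Terms in which either factor is below $\eta$ contribute at most $2\eta$. Hence $\Pr_{U,P}[P\in\mathcal B]\ge\eta$ for uniform $P$.

For a character $\chi$ of $K$, put $\varphi^\chi=\sum_y\chi(y)\varphi_y$, so that $\varphi_y=|K|^{-1}\sum_\chi\chi(y)\varphi^\chi$. Consider a good fiber and its slice. The characters that are trivial on $K'$ contribute at most $2^r/|K|\le a_0\eta/2$ to the mean of $\varphi_y$. So for some $\chi$ that is nontrivial on $K'$, the mean of $\varphi^\chi$ on the slice has magnitude at least $a_0\eta/2$. The slice has index at most $|K|^r$ in the fiber. Thus $\varphi^\chi$, restricted to the fiber, has a Fourier coefficient of magnitude at least $a_0\eta/(2|K|^r)$.

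The number of pairs $(K',\chi)$ does not depend on $t$. So there are a constant $\kappa>0$, independent of $t$, and one pair with $\chi$ nontrivial on $K'$, such that
$$\mathbb E_{U,\ P\text{ uniform}}\ \max_\Lambda\Big|\mathop{\mathbb E}_{\tilde P\in P+\mathrm{Aff}(X_U,K')}\varphi^\chi(\tilde P)\Lambda(\tilde P)\Big|\ge2\kappa.\tag{4}$$
Here $\Lambda$ ranges over the characters of $\mathrm{Aff}(X_U,V)$. The extractor tries every pair. Fix $c\in K'$ with $\chi(c)=-1$.

**Step 3: Two strategies.** If a character $\Lambda$ of $\mathrm{Aff}(X,K')$ has $\Lambda(c)=-1$, there is a unique point $z(\Lambda)\in X$ such that
$$\Lambda(c\,l)=(-1)^{l(z(\Lambda))}\qquad\text{for all }l\in\mathrm{Aff}(X,\mathbb F_2).$$
For other characters, define $z(\Lambda)$ arbitrarily.

Alice receives $(U,Q\circ\pi)$. She picks a maximizer $\Lambda$ in (4), depending only on $U$ and her fiber, and answers $z(\Lambda)$. Bob receives $(O,Q)$. He restricts the $\pm1$-valued function $\chi\circ H_O$ to $Q+\mathrm{Aff}(X_O,K')$, samples a character $\Lambda'$ according to the squared Fourier coefficients, and answers $z(\Lambda')$.

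Let $s$ be the sign of Alice's coefficient. By (2) and (4), for large $t$,
$$\mathbb E\big[s\,\chi(H_O(Q))\,\Lambda(Q\circ\pi)\big]\ge\kappa.$$
Condition on $U$, $O$, and Bob's coset. These determine $s$ and $\Lambda$, and they leave $Q$ uniform in the coset. Up to sign, the conditional expectation is Bob's Fourier coefficient at the character $\Lambda(\,\cdot\circ\pi)$. By Jensen's inequality, he samples this character with probability at least $\kappa^2$.

By folding, every character that Bob can sample takes the value $-1$ at $c$. So in this event $\Lambda(c)=\Lambda'(c)=-1$, and
$$\Lambda'(c\,l)=\Lambda(c\,(l\circ\pi))=(-1)^{l(\pi z(\Lambda))}.$$
Thus Bob's answer is the projection of Alice's with probability at least $\kappa^2$.

**Step 4: Removing the advice $Q$.** Generate $Q$ as a uniform constant plus one independent term for each coordinate. For an equation, the term is a uniform affine map on its solution plane. For a variable $x_j$, it is $w_jx_j$ with $w_j$ uniform in $V$.

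Call a coordinate *clean* if it is a variable and $w_j=0$. This has probability $\beta/|V|$, independently of which equation and which variable were drawn. The set $I$ of clean coordinates has expected size $t^{1/3}/|V|\to\infty$.

Sample and fix $I$, the constant term, and all data in the coordinates outside $I$. The questions in $I$ remain independent equation–variable pairs. Each player can reconstruct their whole input from the fixed data and their own questions in $I$. We thus obtain strategies for the $|I|$-fold repetition of the equation–variable game, with average value at least $\kappa^2$.

Take $t_0$ from Lemma C.3 for the parameters $\kappa^2/4$ and $1/24$. For large $t$, we have $\Pr[|I|<t_0]\le\kappa^2/2$. So with probability at least $\kappa^2/4$, both $|I|\ge t_0$ and the strategies have value at least $\kappa^2/4$. Lemma C.3 then gives strategies for one copy of the game with expected value at least $23/24$.

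Bob's resulting strategy is an assignment. Given an equation that it violates, the players lose with probability at least $1/3$. So the expected violated weight is at most $1/8$, and the assignment has value at least $3/4$ with probability at least $1/2$. Lemma C.4 now yields a satisfying input of $\mathsf C$ with constant probability.

There are polynomially many tables, each of constant size, so every step takes polynomial time. The output can be checked against $\mathsf C$, so repetition raises the success probability to $1/2$. ∎

## D Proof of Theorem 6.1

Throughout, $v=\sqrt{(1-\rho)/(1+\rho)}$.

### D.1 Lower Bound

Fix $0<p<1/2$. Let $\mu$ give both features mean $p$, with $\mu(1,1)=0$. Their correlation is $-\rho$, where $\rho=p/(1-p)$. Put $H(m)=\Gamma_{-\rho}(m,m)$. Then $H'(m)=2\Phi(\Phi^{-1}(m)/v)$, so $H$ is convex and $0\le H'\le2$.

A rule applies the same $[0,1]$-valued function to two $(-\rho)$-correlated standard Gaussian vectors. By Borell's inequality [Bor85], if this function has mean $m$, the output is $(1,1)$ with probability at least $H(m)$. By convexity, the same holds for a scheme whose output features have mean $m$.

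If $m\ge p$, the error on $(1,1)$ is at least $H(m)\ge H(p)$. If $m<p$, the output is $(0,0)$ with probability at least $1-2m+H(m)$. The error on $(0,0)$ is then at least $2(p-m)+H(m)\ge H(p)$. Hence $\alpha^*\ge H(p)$.

### D.2 Upper Bound

Let the features have means $p_1,p_2$ and correlation $\rho$. Put
$$\sigma_i=\sqrt{p_i(1-p_i)},\qquad t_i=\Phi^{-1}(p_i),\qquad u_i=\tfrac12\ln\frac{p_i}{1-p_i},$$
and let $s=(t_1+t_2)/2$ and $w=(t_2-t_1)/2$. The copula preserves the means, so all four queries have error $|E|$, where
$$E=p_1p_2+\rho\sigma_1\sigma_2-\Gamma_\rho(p_1,p_2).$$
By complementing and exchanging features, we may assume $\rho\ge0$, $w\ge0$, and $s\ge0$. The Hermite expansion shows that the thresholded Gaussians have covariance at most $\rho\sigma_1\sigma_2$, so $E\ge0$.

The parameters come from a distribution exactly when $\mu(1,1)\le p_1$, that is, when
$$\rho\le e^{u_1-u_2}.\tag{5}$$
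Also $E\le\rho\sigma_1\sigma_2\le p_1(1-p_2)$. At $p_1=p_2=1/2$ and $\rho=1/\sqrt2$ we have $E>0.05$. So $E$ attains its maximum, and at a maximizer $0<\rho<1$ and $|t_i|<1.65$.

Compare the Gaussian measure of the square $[-|t|,|t|]^2$ with those of its inscribed disc and of the centered disc of equal area. This gives the classical bounds
$$e^{-2t^2/\pi}\le4\Phi(t)\Phi(-t)\le e^{-t^2/2}.\tag{6}$$
Since $dt_i/du_i=2\sigma_i^2/\phi(t_i)$, it follows that
$$\sqrt{\pi/2}\;e^{-0.137t_i^2}\le\frac{dt_i}{du_i}\le\sqrt{\pi/2}.\tag{7}$$
By (5) and (7), every feasible point satisfies
$$w\le\sqrt{\pi/8}\,\ln(1/\rho)\le\sqrt{\pi/8}\;\frac{1-\rho}{\sqrt\rho}.\tag{8}$$

**A maximizer has $\rho>0.55$.** Suppose instead that $\rho\le0.55$. The derivative $\partial_\rho\Gamma_\rho$ is the bivariate normal density at $(t_1,t_2)$. Using (6) in the last step,
$$\partial_\rho\Gamma_\rho\le\frac{e^{-(t_1^2+t_2^2)/(2+2\rho)}}{2\pi\sqrt{1-\rho^2}}<\tfrac14e^{-(t_1^2+t_2^2)/\pi}\le\sigma_1\sigma_2.$$
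So $\partial_\rho E>0$, and (5) must be tight.

On the surface $\rho=e^{u_1-u_2}$ we have $E=p_1-\Gamma_\rho(p_1,p_2)$. Its derivative in $u_2$ along this surface must vanish, which means that
$$\frac{dt_2}{du_2}=\frac\rho{\sqrt{1-\rho^2}}\cdot\frac{\phi(z)}{\Phi(-z)},\qquad z=\frac{2w-(1-\rho)t_2}{\sqrt{1-\rho^2}}.$$
Now use the standard bound $\phi(z)/\Phi(-z)\le\sqrt{2/\pi}+z_+$, together with (7), (8), and $t_2\ge0$. We obtain
$$\sqrt{\pi/2}\;e^{-0.137t_2^2}\le0.526+\frac{(\sqrt{\pi\rho/2}-\rho t_2)_+}{1+\rho}\le0.526+\min\Big\{0.627,\ \frac\pi{8t_2}\Big\}.$$
For $t_2\le0.75$ the left side exceeds $1.16$, a contradiction. On $[0.75,1.65]$ the left side is concave and $0.526+\pi/(8t_2)$ is convex. At the two endpoints the former exceeds $1.16$ and $0.86$, while the latter is below $1.05$ and $0.77$. This is again a contradiction.

**Moving to the symmetric boundary.** Fix $\rho\in(0.55,1)$. By (8), every feasible $w$ satisfies
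$$e^{-\frac{w^2}2(v^{-2}-1)}=e^{-w^2\rho/(1-\rho)}\ge e^{-\pi(1-\rho)/8}\ge\sqrt{1-\rho^2}.\tag{9}$$
The last inequality holds at $\rho=0.55$, where its two sides are $0.838\ldots$ and $0.835\ldots$, and it persists for larger $\rho$ by monotonicity.

First keep $\rho$ and $p_2-p_1$ fixed, and decrease
$$b=p_1+p_2-1=\int_{-s}^s\phi(w+x)\,dx$$
to zero. This preserves (5), because $u_2-u_1$ is an even convex function of $b$. With $b_i=2p_i-1$, differentiation gives
$$\frac{d(p_1p_2)}{db}=\frac{1+b}2,\qquad\frac{d(\sigma_1\sigma_2)}{db}=-\frac b2\cdot\frac{1-b_1b_2}{\sqrt{(1-b_1^2)(1-b_2^2)}}\le-\frac b2,$$
$$\frac{d\Gamma_\rho}{db}=\frac{\Phi(sv+w/v)+\Phi(sv-w/v)}2=\frac12+\frac12\int_{-s}^sv\,\phi(w/v+vx)\,dx.$$
By (9),
$$\frac{v\,\phi(w/v+vx)}{\phi(w+x)}=v\,e^{-\frac{w^2}2(v^{-2}-1)+\frac{x^2}2(1-v^2)}\ge v\sqrt{1-\rho^2}=1-\rho.$$
Combining these gives $dE/db\le0$. So we may take $b=0$, that is, $p_1=p=\Phi(-w)$ and $p_2=1-p$.

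Now $E=(1+\rho)p(1-p)-\Gamma_\rho(p,1-p)$. By (9) again,
$$\frac{dE}{dp}=\int_{-w}^w\Big((1+\rho)\phi(x)-\frac{\phi(x/v)}v\Big)\,dx\le0.$$
So we may decrease $p$ until (5) is tight, which happens when $\rho=p/(1-p)$. At that point
$$E=p-\Gamma_\rho(p,1-p)=\Gamma_{-p/(1-p)}(p,p).$$
This matches the lower bound. ∎
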